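# Reversed Hyperbolic Aware Minimization: Implicit Bias Beyond Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparsity biases established for gradient methods in linear regression are convex, and their recovery guarantees at best match $L_1$ minimization. We show that alternating two optimizer steps can pass this limit. Hyperbolic Aware Minimization (HAM; Jacobs et al., 2025) follows each gradient step with a multiplicative step. For SGD on the absolute loss, the commutator of these steps drives a slow flow along the interpolators. Its potential is the nonconvex penalty $\sum_j\log(1+\alpha|\theta_j|)$. The published order of the steps ascends this penalty, and the reversed order descends it.

With power-law step sizes, reversed HAM recovers a $k$-sparse vector in $\mathbb R^d$ in polynomial time from $(2\delta_\mu+\epsilon)k\log(d/k)$ Gaussian samples. It uses no penalty, injected noise or extra parameters. The constant $\delta_\mu$ is explicit and is smaller than one unless the law $\mu$ of the nonzero magnitudes is a point mass. Every symmetric convex bias fails below $2k\log(d/k)$. For correlated Gaussian features the gap becomes exponential: throughout the range $\log d\ll n\ll d$, reversed HAM recovers a 2-sparse vector that every such bias misses by a constant.

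## 1 Introduction

Overparameterization improves generalization partly by changing the geometry of training. For sparsity, the standard example replaces each weight by a product, $\theta=m\odot w$. Gradient flow then becomes a mirror flow, and it selects the interpolator that minimizes a convex potential between $L_2$ and $L_1$ (Woodworth et al., 2020).

Jacobs et al. (2025) obtain a similar geometry without extra parameters. Their optimizer HAM alternates a gradient step with a hyperbolic step. In the limit of small learning rates it is a mirror flow with inverse metric $1+\alpha|\theta|$, whose bias again lies between $L_2$ and $L_1$. They recommend pairing it with a separate pruning method, and they ask how far the design of an optimizer can substitute for overparameterization.

We show that in sparse regression it can do strictly better. The gain cannot come from a better symmetric mirror map, because no such map improves on the $L_1$ threshold. It comes from the alternation, which the gradient flow limit discards. Because the two steps do not commute, opposite gradients do not cancel. Each pair leaves a small displacement, which points toward zero when the hyperbolic step comes first. We call this order *reversed HAM* (rHAM). Table 1 shows the consequences.

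**Table 1.** Sample size $n$ for noiseless sparse recovery. Precise statements are in §5.

| Gaussian design and signal | Every symmetric convex bias | rHAM |
|---|---|---|
| Isotropic, magnitudes with law $\mu$ | fails below $2k\log(d/k)$ | succeeds above $2\delta_\mu k\log(d/k)$ |
| Isotropic, entries uniform on $[-1,1]$ | fails below $2k\log(d/k)$ | succeeds above $\frac23k\log(d/k)$ |
| Correlated, $\theta^*=(1,\frac12,0,\dots,0)$ | fails for $\log d\ll n\ll d$ | succeeds in this whole range |

Our contributions are the following.

- We identify the long-time bias of the discrete algorithm. It is a gradient flow of the log-determinant of the inverse metric, with a sign set by the order of the steps (Theorem 4.1).
- We prove a barrier that holds simultaneously for all symmetric convex biases (Theorem 4.3).
- We prove that rHAM converges from zero to the sparse target, although the penalty is nonconvex. The condition counts only coefficients of comparable size (Theorem 4.4). For rapidly decaying signals, $(1+o(1))k$ samples suffice.
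- We determine the threshold $\delta_\mu$ of rHAM (Theorem 4.5). It coincides with that of Bayes-optimal message passing, although rHAM is not given the prior.

## 2 Related work

**Implicit bias and mirror flow.** Commuting reparameterizations give mirror flows (Li, Wang, Lee and Arora, 2022), and small initializations attain the sample complexity of $L_1$ minimization (Chou et al., 2021). Label noise produces a slow flow along the minimizers (Blanc et al., 2020; Li, Wang and Arora, 2022), and we take this two-time-scale viewpoint from those works. For $m\odot w$ the resulting regularizer is a weighted $L_1$ norm (see also Pillaud-Vivien et al., 2022). Large steps give convex potentials that depend on the trajectory (Even et al., 2023; Sanyal et al., 2026). Biases that no norm explains are known in matrix factorization (Razin and Cohen, 2020). We know of no earlier proof that the implicit bias of an unregularized method improves the $L_1$ threshold $2k\log(d/k)$ of Donoho and Tanner (2009).

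**Alternating schemes.** That splitting errors are commutators is classical (Hairer et al., 2006). Commutators between the gradients of different tasks have been used to study training order (Sweeney, 2026). HORST (Jacobs, Jain and Burkholz, 2026) feeds the output of one optimizer into another. There the order matters at first order, and the bias obtained is an $L_1$ margin. In our setting both orders have the same gradient flow.

**Recovery beyond $L_1$.** The log-sum penalty and the gradual removal of its smoothing are established explicit techniques (Candès et al., 2008; Chartrand and Yin, 2008). Unequal magnitudes are known to help reweighted methods (Wipf and Rao, 2005; Khajehnejad et al., 2015). Celentano and Montanari (2022) prove barriers for symmetric convex penalties when $n$ is proportional to $d$.

Sakata and Obuchi (2019) and Morita et al. (2026) anneal nonconvex penalties inside message passing, using state evolution and replica analysis. The latter treat the log-sum penalty and keep its proximal map continuous. Our threshold is reached by following the dynamics beyond that regime. Takeuchi (2024) derives the state evolution of Bayes-optimal message passing for sublinear sparsity, which is our benchmark.

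## 3 Motivation and derivation of reversed HAM

**Setting.** Let $X\in\mathbb R^{n\times d}$ have rank $n$ and rows $x_i$. The features are standardized, so that $\sum_i x_{ij}^2=n$ for every $j$. The labels are $y=X\theta^*$, where $\theta^*$ has support $S$ of size $k\ge1$.

We train on the absolute loss, one sample at a time. The gradient for sample $i$ is $g=s\,x_i$, with $s=1$ if $x_i^\top\theta\ge y_i$ and $s=-1$ otherwise. It does not vanish near the interpolators.

**The two orders.** With weight decay switched off, HAM applies two maps with the same gradient $g$:

$$\theta\mapsto\theta-\eta g,\tag{GD}$$

$$\theta\mapsto\theta\odot\exp(-\eta\alpha\operatorname{sign}(\theta)\odot g).\tag{HYP}$$

HAM applies (GD) first, and rHAM applies (HYP) first. In one coordinate, with $w=\alpha\theta_j$ and $a=-\eta\alpha g_j$, the updates are

$$w^+=(w+a)e^{a\operatorname{sign}(w+a)}\quad\text{(HAM)},\qquad w^+=we^{a\operatorname{sign}(w)}+a\quad\text{(rHAM)}.$$

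Suppose a weight stays positive and receives $a$ followed by $-a$. Mirror descent would return it to $w$. HAM sends it to $w+a(1-e^{-a})$, whereas rHAM sends it to $w-a(1-e^{-a})$. The displacement has size about $a^2$, and its direction does not depend on the sign of $a$.

**The hidden penalty.** Define

$$\phi(w)=\log(1+|w|),\qquad \psi(w)=\operatorname{sign}(w)\,\phi(w),\qquad \Phi(w)=\sum_j\phi(w_j).$$

Applied coordinatewise, $\psi$ is the gradient of HAM's Bregman function
$$R(w)=\sum_j\big[(1+|w_j|)\log(1+|w_j|)-|w_j|\big].$$
The function $\Phi(\alpha\theta)$ is the log-determinant of HAM's inverse metric. Put $\partial\phi(w)=\{\phi'(w)\}$ for $w\neq0$ and $\partial\phi(0)=[-1,1]$, and define $\partial\Phi$ coordinatewise. In every $\pm$ below, the upper sign refers to HAM and the lower sign to rHAM.

**Lemma 3.1.** *For $|a|\le1/10$, uniformly in $w\in\mathbb R$,*
$$\psi(w^+)=\psi(w)+a\pm\tfrac12a^2\zeta+O(|a|^3),$$
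*where $\zeta=\phi'(w)$ if $|w|>2|a|$, and $\zeta\in[-1,1]$ otherwise.*

*Proof.* See Appendix B.1. $\square$

The first-order terms form a vector in the row space of $X$, so they only serve to fit the data. The second-order terms leave the row space, and they eventually select the interpolator.

### 3.1 Algorithm: reversed HAM

**Algorithm 1 (rHAM).** *Input:* a starting epoch $t_0$ and an exponent $\rho\in[0,1/10]$. Set $\theta=0$. For $t=t_0,t_0+1,\dots$:

1. Record $\theta_t=\theta$. Set $\alpha_t=(t/t_0)^\rho$ and $\eta_t=\alpha_t^{-1}\sqrt{2/(nt)}$.
2. Visit each sample once, in any order. Compute its gradient $g$, then apply (HYP) followed by (GD), with parameters $\eta_t,\alpha_t$.

Memory and cost per step are those of HAM. A different initial value of $\alpha$ is equivalent to rescaling $\theta^*$. Throughout the paper we assume

$$t_0\ge H^{C_0},\qquad H=2+d+\|\theta^*\|_\infty+1/\sigma_{\min}(X),$$

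where $C_0$ is a sufficiently large absolute constant. All results hold for every choice of sample orders, including random reshuffling.

## 4 Theory: implicit bias of the alternation

**The slow flow.** We first keep $\alpha$ fixed and run either order with the step sizes of Algorithm 1.

**Theorem 4.1.** *Let $\rho=0$. Every sequence of runs with $t_0\to\infty$ has a subsequence along which $\theta_{\lfloor t_0e^\tau\rfloor}\to\theta(\tau)$, locally uniformly in $\tau>0$. The limit is a locally Lipschitz curve of interpolators that starts at $\arg\min_{X\theta=y}R(\theta)$. For almost every $\tau$,*
$$\frac{d}{d\tau}\psi(\theta)\in\pm\,\partial\Phi(\theta)+\operatorname{row}X,\qquad \frac{d}{d\tau}\Phi(\theta)=\pm\sum_j\frac{\dot\theta_j^2}{1+|\theta_j|}.$$

*Proof.* See Appendix B.3. $\square$

The interpolator predicted by the mirror flow analysis is therefore only the initial condition of a second phase. In that phase HAM ascends the log-sum penalty and rHAM descends it.

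**Conditions on the design.** Both our upper and lower bounds are expressed through one number $K$.

**Definition 4.2.** For $K>0$ and $\omega\in(0,1]$, consider the following conditions.

- **(A)** Every $h\in\ker X$ satisfies $\sqrt K\,\|h\|_2\le\|h_{S^c}\|_1$.
- **(B)** For every nonzero $g\in\operatorname{row}X$, at least $k/\omega$ indices $j\notin S$ satisfy $(1+\omega)\sqrt K\,|g_j|>\|g_S\|_2$.

By (A), compensating a unit error on $S$ costs at least $\sqrt K$ in $L_1$ norm outside $S$. By (B), it costs little more than this (Lemma B.3). Under (A), $L_1$ minimization recovers $\theta^*$ if $K>k$. For isotropic Gaussian data, $K\approx n/(2\log(d/k))$.

**The convex barrier.** A *symmetric convex bias* is a convex function $Q:\mathbb R^d\to\mathbb R$ that is invariant under permutations and sign changes and has $0$ as its only minimizer. Examples are the $L_1$ norm, HAM's Bregman function, and the potentials of diagonal networks of any depth with uniform initialization. The choice of $Q$ may depend on the data and on $\theta^*$. Write
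$$\operatorname{Err}_c(\theta)=\#\{j:|\theta_j-\theta_j^*|\ge c\}.$$

**Theorem 4.3.** *Assume (B), and let $\hat\theta$ minimize a symmetric convex bias subject to $X\theta=y$. For every $c>0$,*
$$\operatorname{Err}_c(\hat\theta)\ge\#\{j:|\theta^*_j|\ge2c\}-(1+\omega)^2K.$$

*Proof.* Suppose not. Then more than $(1+\omega)^2K$ indices $i\in S$ have $|\hat\theta_i|>c$, and fewer than $k$ indices $j\notin S$ have $|\hat\theta_j|\ge c$.

Optimality gives $g\in\partial Q(\hat\theta)\cap\operatorname{row}X$, and $g\ne0$ because $\hat\theta\neq0$. The subgradient inequality shows that $\hat\theta$ maximizes $\langle g,\cdot\rangle$ among its own signed permutations. Hence $|\hat\theta_i|>|\hat\theta_j|$ implies $|g_i|\ge|g_j|$.

Choose one of the indices $j$ in (B) with $|\hat\theta_j|<c$. Then $\|g_S\|_2\ge(1+\omega)\sqrt K|g_j|>\|g_S\|_2$, a contradiction. $\square$

**Convergence of rHAM.** From now on we choose units so that $\|\theta^*\|_\infty\le1$. Define
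$$N(\alpha)=\sum_{j\in S}\min\Big(\alpha|\theta_j^*|,\frac1{\alpha|\theta^*_j|}\Big),\qquad \kappa=\sup_{\alpha>0}N(\alpha)\in[1,k].$$
Thus $\kappa$ is a soft count of the coefficients that share a common scale. If the magnitudes are $1,\frac12,\frac14,\dots$, then $\kappa\le3$ for every $k$.

**Theorem 4.4.** *Assume (A) with $K=10\kappa$, and let $\rho\in(0,1/10]$. Then rHAM satisfies*
$$\|\theta_t-\theta^*\|_2\le4\kappa\,(t/t_0)^{-\rho/2}\qquad\text{for all }t\ge2t_0.$$

*Proof.* See Appendix B.4. $\square$

**The threshold of rHAM.** For a probability measure $\mu$ on $(0,1]$, let
$$\delta_\mu=\sup_{s>0}\ \frac1{s^2}\int_{(0,s]}u^2\,d\mu(u).$$
The expression is upper semicontinuous in $s$ and vanishes at $0$ and $\infty$, so the supremum is attained. Hence $\delta_\mu<1$ unless $\mu$ is a point mass. The uniform law has $\delta_\mu=1/3$.

**Theorem 4.5 (main result).** *Consider a sequence of problems satisfying (A) and (B), with $\omega\to0$ and $K/k\to\delta\in(0,\infty)$. Suppose the empirical law of $(|\theta_j^*|)_{j\in S}$ converges weakly to a probability measure $\mu$ on $(0,1]$. The sparsity $k$ may be fixed or growing. The following hold for all sufficiently late members of the sequence.*

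*(a) If $\delta>\delta_\mu$, there is $\rho_0=\rho_0(\delta,\delta_\mu)>0$ with this property. For each fixed $\rho\in(0,\rho_0]$ there is a constant $A$ such that rHAM satisfies*
$$\|\theta_t-\theta^*\|_2\le Ak\,(t/t_0)^{-\rho/2}\qquad\text{for all }t\ge At_0.$$
*In the same range, $\operatorname{Err}_c(\theta_t)=O(k(t/t_0)^{-\rho})$ for each fixed $c>0$.*

*(b) If $\delta<\delta_\mu$, there is $c>0$ such that, for every fixed $\rho$ and $A$, rHAM has $\operatorname{Err}_c(\theta_t)\ge ck$ for $2t_0\le t\le At_0$.*

*(c) If $\delta<1$, there is $c>0$ such that every interpolator $\hat\theta$ minimizing a symmetric convex bias has $\operatorname{Err}_c(\hat\theta)\ge ck$.*

*Proof.* Part (c) is Theorem 4.3 with $c$ small. For (a) and (b), see Appendices B.5 and B.6. $\square$

**Interpretation.** Many small weights outside $S$ absorb an error $b$ on $S$, at an $L_1$ cost of $\sqrt K\|b\|_2$. A true coefficient therefore leaves zero once its size exceeds $\|b\|_2/\sqrt K$. Under an $L_1$ bias it would remain shrunk by that amount. Under $\Phi$ its shrinkage disappears as $\alpha$ grows, which reduces $\|b\|_2$ and releases smaller coefficients. This process stalls at level $s$ only if the coefficients of size at most $s$ have total energy at least $Ks^2$. The condition $\delta>\delta_\mu$ excludes this at every level.

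**Remark 4.6.** In our normalization, the noiseless form of the state evolution in Takeuchi (2024) is $e\mapsto\int u^2\mathbf 1\{u^2<e/\delta\}\,d\mu(u)$. Its threshold for convergence to zero is $\delta_\mu$. We use this only as a comparison.

**Remark 4.7.** For fixed $\rho$, accuracy $\epsilon$ takes a number of epochs polynomial in $t_0$, $k$ and $1/\epsilon$. The exponents are large and we have not optimized them. Parts (a) and (b) give a sharp transition on the time scale $t=O(t_0)$. We do not claim that failure in (b) persists forever.

## 5 Gaussian designs

We use two models and standardize their columns after sampling. Let $G\in\mathbb R^{n\times d}$ have independent standard Gaussian entries and columns $G_j$.

- The *isotropic model* is $G$ itself.
- The *correlated model* with parameter $K_0>1$ keeps $G_j$ for $j\in S$. For $j\notin S$ it has columns $K_0^{-1/2}G_Su_j+(1-1/K_0)^{1/2}G_j$, where the $u_j$ are independent and uniform on the unit sphere of $\mathbb R^k$.

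Given the $u_j$, the rows of the correlated model are independent Gaussian vectors with unit variances.

**Proposition 5.1.** *Let $d\to\infty$. In each case below, (A) and (B) hold with probability tending to one, for some $\omega\to0$.*

1. *Isotropic model with $k\to\infty$, $k/d\to0$ and $n/(2k\log(d/k))\to\delta\in(0,\infty)$. Here $K/k\to\delta$.*
2. *Correlated model with $k,K_0$ fixed and $\log d\ll n\ll d$. Here $K\to K_0$.*

*In both cases $1/\sigma_{\min}(X)=O(1)$ with probability tending to one, so $t_0$ can be polynomial in $d$.*

*Proof.* See Appendix B.7. $\square$

The estimates behind Theorem 4.5 are uniform over designs with given $K$ and $\omega$. The next two corollaries follow.

**Corollary 5.2 (beyond the $L_1$ threshold).** *In case 1, suppose the magnitudes have limiting law $\mu$ and $\delta_\mu<\delta<1$. For small fixed $\rho>0$, with probability tending to one, rHAM converges to $\theta^*$ while every symmetric convex bias has error $\Omega(\|\theta^*\|_2)$.*

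**Corollary 5.3 (exponential separation).** *Fix the nonzero entries of $\theta^*$, with magnitudes not all equal and empirical law $\mu$. Choose $K_0\in(k\delta_\mu,k)$. In case 2, for small fixed $\rho>0$ and with probability tending to one, rHAM converges to $\theta^*$ while every symmetric convex bias has*
$$\|\hat\theta-\theta^*\|_\infty\ge\tfrac12\min_{j\in S}|\theta_j^*|.$$

For nonzero entries $(1,\frac12)$ we have $k\delta_\mu=5/4$, so $K_0=3/2$ works.

**Corollary 5.4 (about one sample per coefficient).** *There is an absolute constant $C$ such that, in the isotropic model, the conclusion of Theorem 4.4 holds with probability at least $1-2/d$ whenever*
$$\sqrt n\ge\sqrt k+C\sqrt{\kappa\log(ed/\kappa)}.$$
*In particular, $n=(1+o(1))k$ suffices if $\kappa\log(ed/\kappa)=o(k)$.*

*Proof.* See Appendix B.7. $\square$

This is asymptotically optimal, since $k$ samples are needed even when $S$ is known.

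## 6 Conclusion

Alternating a Euclidean and a hyperbolic step creates a nonconvex regularizer that is absent from their common gradient flow. In the right order, this regularizer recovers sparse vectors from fewer samples than any symmetric convex bias. An optimizer without extra parameters can therefore exceed the benefit that gradient flow draws from pointwise overparameterization.

Our proofs concern noiseless linear regression with a loss whose sample gradients persist at interpolation. The lower bound does not cover potentials with data-dependent coordinate weights. Lemma 3.1 holds for any model, so the order of the steps also has a second-order effect in deep networks. Whether reversing it improves sparse training there remains to be tested.

## A Definitions and auxiliary results

The Bregman divergence of $R$ is
$$D(v,w)=R(v)-R(w)-\langle\psi(w),v-w\rangle=\sum_j\int_{w_j}^{v_j}\frac{v_j-s}{1+|s|}\,ds.$$
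It satisfies the three-point identity
$$D(u,w)=D(u,v)+D(v,w)+\langle\psi(v)-\psi(w),u-v\rangle.$$
Let $p(w)=w/(1+|w|)$ coordinatewise, and let $P$ be the orthogonal projection onto $\ker X$.

On an affine space $z+\ker X$, the function $D(\cdot,u)$ is strictly convex and coercive. Its minimizer $w$ is characterized by $P\psi(w)=P\psi(u)$. By the implicit function theorem, $w$ is a $C^1$ function of $(z,P\psi(u))$. By the three-point identity,
$$D(v,w)\le D(v,u)\qquad\text{for all }v\in z+\ker X.\tag{1}$$

**Lemma A.1.** *The following hold, with scalar arguments where indicated.*

1. *For scalars, $\dfrac{(v-w)^2}{2(1+\max(|v|,|w|))}\le D(v,w)\le\dfrac{(v-w)^2}2$. For vectors, with $D=D(v,w)$,*
$$\|v-w\|_2\le2D+\sqrt{2D\,(1+\min(\|v\|_\infty,\|w\|_\infty))}.$$
2. *$\|\psi(v)-\psi(w)\|_2^2\le2D(v,w)$, and $D(u,w)\le2D(v,w)+\|u-v\|_2^2$.*
3. *$D(cv,cw)\le c^2D(v,w)$ for $c\ge1$, and $\langle\psi(v)-\psi(w),v\rangle+\langle p(w),w-v\rangle\le2D(v,w)$.*
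4. *If $\zeta\in\partial\Phi(w)$, then $\langle\zeta,v-w\rangle\le\Phi(v)-\Phi(w)+D(v,w)$. Also $\Phi(w)=\|w\|_1-D(0,w)$.*
5. *For scalars $v\ge0$ and $w\in\mathbb R$,*
$$\phi(v)-\phi(w)\le D(v,w)+\min(v,1/v),\tag{2}$$
$$\phi(v)-\phi(w)\le\frac{v-|w|}{1+v}+2D(v,w),\tag{3}$$
$$\big|(1+v)(\psi(v)-\psi(w))-(v-w)\big|\le D(v,w).\tag{4}$$

*Proof.* For part 1, bound the denominator in the integral. With $r=\|v-w\|_2$, summation gives $r^2\le2D(1+\min(\|v\|_\infty,\|w\|_\infty)+r)$. Solve for $r$.

For part 2, insert $|v-s|\ge|\psi(v)-\psi(s)|$ in the integral. The second claim follows from the first and the three-point identity.

For part 3, substitute $s\mapsto cs$ in the integral, and then differentiate the inequality at $c=1$.

The inequality in part 4 is the subgradient inequality for $\Phi+R$, which is convex because $\phi'+\psi$ is nondecreasing. The identity is a direct integration.

For (2) and (3) we may assume $w\ge0$, since $D(v,|w|)\le D(v,w)$. Inequality (2) is trivial if $w\ge v$. Otherwise
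$$\phi(v)-\phi(w)-D(v,w)=\int_w^v\frac{1-(v-s)}{1+s}\,ds\le\int_{(v-1)_+}^v\frac{ds}{1+s}\le\min(v,1/v).$$
Inequality (3) follows from part 1 and
$$\log\frac{1+v}{1+w}\le\frac{v-w}{1+w}=\frac{v-w}{1+v}+\frac{(v-w)^2}{(1+v)(1+w)}.$$
The expression inside the absolute value in (4) equals $\int_w^v\frac{v-|s|}{1+|s|}ds$, and $|v-|s||\le|v-s|$. $\square$

**Theorem A.2** (Gordon, 1988; Chandrasekaran et al., 2012). *Let $\mathcal C$ be a closed subset of the unit sphere, and let $W=\mathbb E\sup_{h\in\mathcal C}\langle g,h\rangle$ for a standard Gaussian vector $g$. If $s>0$ and $\sqrt{n-1}\ge W+s$, then $\ker G$ misses $\mathcal C$ with probability at least $1-e^{-s^2/2}$.*

**Theorem A.3** (Vapnik's relative deviation bound for half-spaces; Anthony and Shawe-Taylor, 1993). *Draw $m>n$ independent points from a distribution on $\mathbb R^n$. With probability at least $1-4(2em/(n+1))^{n+1}e^{-mq/16}$, every open half-space of probability at least $q$ contains at least $mq/2$ of them.*

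We also use that, for $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+s$ of $\sqrt a$, with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).

## B Proofs of the statements

### B.1 Proof of Lemma 3.1

Let $w>2|a|$. The case $w<-2|a|$ is symmetric. No sign changes during the step, and $1+w^+=e^a(1+w+q)$, where
$$q=e^{-a}-1+a\quad\text{(HAM)},\qquad q=(1+a)e^{-a}-1\quad\text{(rHAM)}.$$
Thus $q=\pm a^2/2+O(|a|^3)$. Taking logarithms proves the claim.

Now let $|w|\le2|a|$. Then $w^+=w+a+a|\bar w|+O(|a|^3)$, with $\bar w=w+a$ for HAM and $\bar w=w$ for rHAM. Since $\psi(x)=x-x|x|/2+O(|x|^3)$,
$$\psi(w^+)-\psi(w)-a=\int_0^a\big(|\bar w|-|w+s|\big)\,ds+O(|a|^3).$$
The integral has absolute value at most $a^2/2$. $\square$

### B.2 From the iterates to a slow curve

We interpolate the iterates as in stochastic approximation (Benaïm et al., 2005). We then derive a Bregman form of the evolution variational inequality (Ambrosio et al., 2005). Put
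$$u_t=\alpha_t\theta_t,\qquad \tau_t=\log(t/t_0),\qquad z(\tau)=e^{\rho\tau}\theta^*,\qquad\mathcal M_\tau=z(\tau)+\ker X.$$
Let $w(\tau)\in\mathcal M_\tau$ be the point for which $P\psi(w(\tau))$ is the piecewise linear interpolation of the values $P\psi(u_t)$ at the times $\tau_t$. This curve is piecewise $C^1$, and $w(\tau_t)$ minimizes $D(\cdot,u_t)$ on $\mathcal M_{\tau_t}$.

Call $\tau$ *admissible* if $\|w(\tau')\|_\infty\le(t_0e^{\tau'})^{1/8}$ for all $\tau'\le\tau$. Time $0$ is admissible by Lemma A.1(1), because $D(w(0),0)\le\|\theta^*\|_2^2/2$.

In this subsection, $C$ and $1/c$ denote quantities bounded by fixed powers of $H$. Our assumption on $t_0$ lets any fixed positive power of $t$ absorb them. Set $e_t=t^{1/8}$ for $t<t_0+t_0^{2/3}$, and $e_t=t^{-1/4}$ afterwards.

**Proposition B.1.** *Let $\tau$ be admissible and $t=\lfloor t_0e^\tau\rfloor$.*

1. *$\|u_t-w(\tau)\|_2\le e_t$.*
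2. *For almost every such $\tau$,*
$$P\tfrac d{d\tau}\psi(w)=P\big(\pm\zeta+\rho\,p(w)+r\big),$$
*where $\zeta\in\partial\Phi(w')$ and $\|w'-w\|_2+\|r\|_2\le Ce_t$.*
3. *For rHAM, let $v(\tau)\in\mathcal M_\tau$ be locally Lipschitz with $\|v\|_\infty\le(t_0e^\tau)^{1/8}$. At almost every admissible time, $V=D(v,w)$ satisfies*
$$\dot V\le\Phi(v)-\Phi(w)+2V+\langle\psi(v)-\psi(w),\dot v-\rho v\rangle+\Delta(\tau),\tag{5}$$
*where $\Delta\ge0$ and $\int_0^\infty\Delta\le t_0^{-1/13}$.*

*Proof.* **One epoch.** Let $\gamma=\eta_t\alpha_t=\sqrt{2/(nt)}$. The step for sample $i$ has $a=-\gamma s_ix_{ij}$ in coordinate $j$, so $|a|\le\sqrt{2/t}$. By Lemma 3.1, the image under $\psi$ of the rescaled iterate stays within $Ct^{-1/2}$ of $\psi(u_t)$ during the epoch.

Obtain $w'$ from $u_t$ by zeroing the coordinates of size at most $C_1t^{-1/2}$. For a suitable $C_1\le C$, every other coordinate keeps its sign and stays in the first case of Lemma 3.1. On such a coordinate, $|\phi'|=e^{-|\psi|}$ varies by at most $Ct^{-1/2}$. Since $\frac12\gamma^2\sum_ix_{ij}^2=1/t$, the rescaled iterate $u_t^+$ at the end of the epoch satisfies
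$$\psi(u_t^+)-\psi(u_t)=-\gamma\sum_is_ix_i\pm\frac\zeta t+O(Ct^{-3/2}),\qquad\zeta\in\partial\Phi(w').\tag{6}$$
On a zeroed coordinate, $\zeta_j$ is a convex combination of numbers in $[-1,1]$, as required.

Next, $u_{t+1}=(1+1/t)^\rho u_t^+$ and $\frac d{ds}\psi(e^su)=p(e^su)$. Moreover, $p$ is bounded and is 1-Lipschitz as a function of $\psi$. Therefore
$$P\psi(u_{t+1})-P\psi(u_t)=\tfrac1tP\big(\pm\zeta+\rho\,p(u_t)\big)+O(Ct^{-3/2}).\tag{7}$$
Neither (6) nor (7) uses admissibility.

**Distance to the interpolators.** Write $w=w(\tau_t)$ and $E_t=D(w,u_t)$. Suppose that $\tau_t$ is admissible and $E_t\le1+\|\theta^*\|_2^2$. The latter holds at $t=t_0$.

Lemma A.1(1) gives $\|u_t\|_2\le Ct^{1/8}$, so all iterates of the epoch lie within $Ct^{-3/8}$ of $u_t$. Since $Xw=\alpha_ty$, it follows that
$$s_ix_i^\top(u_t-w)\ge|x_i^\top(u_t-w)|-Ct^{-3/8}.$$
Also $D(u_t,u_t^+)\le\langle\psi(u_t^+)-\psi(u_t),u_t^+-u_t\rangle\le Ct^{-7/8}$. The three-point identity and (6) now give
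$$D(w,u_t^+)\le E_t-\gamma\|X(u_t-w)\|_1+Ct^{-7/8}.$$
We have $\sqrt{2E_t}\le\operatorname{dist}(u_t,\mathcal M_{\tau_t})\le\|X(u_t-w)\|_2/\sigma_{\min}(X)$. Lemma A.1(3) gives $E_{t+1}\le(1+1/t)D(w,u_t^+)$. Hence
$$E_{t+1}\le E_t-ct^{-1/2}\sqrt{E_t}+Ct^{-7/8}.$$
If $E_t\ge\frac12t^{-2/3}$, the negative term is at least twice the last one, because $5/6<7/8$. Otherwise $E_{t+1}\le(t+1)^{-2/3}$. In both cases
$$\sqrt{E_{t+1}}\le\max\big(\sqrt{E_t}-\tfrac c4t^{-1/2},\ (t+1)^{-1/3}\big).$$
The assumed bound on $E_t$ thus propagates. Furthermore, $\sqrt{E_t}\le t^{-1/3}$ holds after at most $C\sqrt{t_0}\le t_0^{2/3}$ epochs, and it then persists. By Lemma A.1(1), $\|u_t-w(\tau_t)\|_2$ is at most $Ct^{1/16}$ before that time and at most $Ct^{-13/48}$ after it.

For admissible $\tau\in[\tau_t,\tau_{t+1}]$, put $\bar w=e^{\rho(\tau-\tau_t)}w(\tau_t)\in\mathcal M_\tau$. By (7), $\|P\psi(\bar w)-P\psi(w(\tau))\|_2\le C/t$. As $\bar w-w(\tau)\in\ker X$,
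$$D(\bar w,w(\tau))\le\langle\psi(\bar w)-\psi(w(\tau)),\bar w-w(\tau)\rangle\le Ct^{-7/8}.$$
Lemma A.1(1) then yields $\|w(\tau)-w(\tau_t)\|_2\le Ct^{-3/8}$. This proves part 1. Part 2 follows on dividing (7) by $\tau_{t+1}-\tau_t=t^{-1}+O(t^{-2})$.

**The variational inequality.** Since $w-v\in\ker X$, part 2 gives
$$\dot V=\langle\psi(v)-\psi(w),\dot v\rangle+\langle-\zeta+\rho\,p(w)+r,\ w-v\rangle.$$
Write $\dot v=(\dot v-\rho v)+\rho v$. By Lemma A.1(3), the terms containing $\rho v$ and $\rho\,p(w)$ sum to at most $2\rho V\le V$. Apply Lemma A.1(4) at $w'$. Replacing $w'$ by $w$ and removing $r$ costs at most $\Delta:=Ce_tt^{1/8}$.

The initial phase lasts at most $2t_0^{-1/3}$ in $\tau$. Hence $\int\Delta\le Ct_0^{1/4-1/3}+Ct_0^{-1/8}\le t_0^{-1/13}$. $\square$

### B.3 Proof of Theorem 4.1

By (7), $P\psi(w)$ is Lipschitz uniformly in $t_0$, and it starts at $0$. So $w(0)$ minimizes $R$ among the interpolators, and $w$ is uniformly bounded and Lipschitz on each interval $[0,T]$. In particular, $T$ is admissible for large $t_0$.

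Pass to a subsequence along which $w\to\theta$ locally uniformly and $\zeta$ converges weak-$*$. Where $\theta_j(\tau)\neq0$ and $\tau>0$, Proposition B.1(2) gives $\zeta_j\to\phi'(\theta_j)$ pointwise. Elsewhere the weak limit lies in $[-1,1]$. The integrated form of Proposition B.1(2) therefore converges to the stated inclusion. Proposition B.1(1) transfers the convergence to the iterates.

Pair the inclusion with $\dot\theta\in\ker X$. Since $\dot\theta_j=0$ almost everywhere on $\{\theta_j=0\}$, we have $\langle\zeta,\dot\theta\rangle=\frac d{d\tau}\Phi(\theta)$ almost everywhere. This gives the energy identity. $\square$

### B.4 A trapping region and the proof of Theorem 4.4

Changing the signs of columns, we may assume that $\theta_j^*\in(0,1]$ on $S$.

**Lemma B.2.** *Assume (A) with $180\,t_0^{-1/13}<K\le10d$. Suppose that $T$ is admissible, that $D(z(T),w(T))\le K/20$, and that $N(e^{\rho\tau})\le K/10$ for all $\tau\ge T$. Then every $\tau\ge T$ is admissible and has $D(z,w)\le K/18$. For $t\ge t_0\max(2,e^T)$,*
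$$\|\theta_t-\theta^*\|_2\le\big(K/9+\sqrt{2K/9}+1\big)\,\alpha_t^{-1/2}.$$

*Proof.* Let $h=w-z$ and $V=D(z,w)$. Inequality (2) on $S$ and Lemma A.1(4) off $S$ give
$$\Phi(z)-\Phi(w)\le-\|h_{S^c}\|_1+V+N(e^{\rho\tau}).$$
By (A), $\|h_{S^c}\|_1\ge\sqrt K\|h\|_2\ge\sqrt{2KV}$. Since $\dot z=\rho z$, inequality (5) becomes
$$\dot V\le-\sqrt{2KV}+3V+K/10+\Delta.$$
For $V\in[K/20,K/18]$ we have $\sqrt{2KV}\ge6V$ and $3V\ge K/10$, so $\dot V\le\Delta$. This interval has length $K/180>\int\Delta$, so $V$ cannot cross it at admissible times.

While $V\le K/18$, Lemma A.1(1) gives $\|h\|_2\le K/9+\sqrt{2Ke^{\rho\tau}/9}$. This keeps $\|w\|_\infty$ strictly below $(t_0e^\tau)^{1/8}$, so by continuity admissibility is never lost. The error bound follows from Proposition B.1(1) after division by $\alpha_t$. $\square$

For Theorem 4.4, take $T=0$. By (1),
$$D(\theta^*,w(0))\le\tfrac12\|\theta^*\|_2^2\le\tfrac12N(1)\le K/20.$$
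Lemma B.2 applies, and its prefactor is at most $4\kappa$ because $\kappa\ge1$. $\square$

### B.5 Reduction to the support

**Lemma B.3.** *Under (B), there is a Borel map $\mathcal L$ from vectors supported on $S$ to vectors supported on $S^c$ such that $X\mathcal L(b)=Xb$ and*
$$\|\mathcal L(b)\|_1\le(1+\omega)\sqrt K\|b\|_2,\qquad\|\mathcal L(b)\|_2\le(1+\omega)\sqrt{\omega K/k}\,\|b\|_2.$$

*Proof.* Put $L=(1+\omega)\sqrt K\|b\|_2$ and $m=\lceil k/\omega\rceil$. Consider the compact convex set
$$Z=\{\ell:\ell_S=0,\ \|\ell\|_1\le L,\ \|\ell\|_\infty\le L/m\}.$$
For $g=X^\top\nu\ne0$, place the values $\operatorname{sign}(g_j)L/m$ on $m$ of the indices in (B). This gives $\ell\in Z$ with $\langle X\ell,\nu\rangle\ge\|b\|_2\|g_S\|_2\ge\langle Xb,\nu\rangle$. By separation, $Xb\in XZ$.

Let $\mathcal L(b)$ be the solution in $Z$ of least Euclidean norm. This map is semialgebraic, hence Borel. Finally, $\|\ell\|_2^2\le\|\ell\|_1\|\ell\|_\infty\le L^2/m$. $\square$

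Work in the setting of Theorem 4.5. Condition (B) forces $d\ge k/\omega$, so $t_0\to\infty$. Fix $T>0$ and $\varepsilon\in(0,1)$. Asymptotic notation refers to the sequence of problems, with $T$, $\varepsilon$ and $\rho$ fixed.

Define a comparison curve on $S$ by $v_j(0)=0$ and
$$\dot v_j=\rho v_j+(1+v_j)f_j,\qquad f_j=\frac{b_j}\lambda-\frac{\chi_j}{1+v_j},\tag{8}$$
where
$$b_j=z_j-v_j,\qquad\chi_j=\min(1,v_j/\varepsilon),\qquad\lambda=\max\big(\|b\|_2/\sqrt K,\ \varepsilon\big).$$
The vector $b$ is zero off $S$. The system is locally Lipschitz and can be rewritten as
$$\dot b_j=\rho b_j+\chi_j-(1+z_j-b_j)\,b_j/\lambda.\tag{9}$$
We have $\dot v_j>0$ when $v_j=0$, and $\dot b_j>0$ when $b_j=0$. Thus $0\le b_j\le z_j$, and the solution is global. On $[0,T]$, both $\|b\|_2$ and $\|\dot b\|_2$ are $O(\sqrt k)$.

To extend $v$ off $S$, put $\Gamma=\omega^{-1/4}$ and
$$\ell(\tau)=e^{-\Gamma\tau}\mathcal L(b(0))+\int_0^\tau e^{-\Gamma(\tau-s)}\mathcal L\big(\dot b(s)+\Gamma b(s)\big)\,ds.$$
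Then $X\ell=Xb$, so $v:=z-b+\ell$ is a Lipschitz curve in $\mathcal M_\tau$. Integration by parts gives
$$e^{-\Gamma\tau}\|b(0)\|_2+\int_0^\tau e^{-\Gamma(\tau-s)}\big(\|\dot b\|_2+\Gamma\|b\|_2\big)\,ds\le\|b(\tau)\|_2+\frac2\Gamma\sup_{[0,T]}\|\dot b\|_2.$$
Combine this with Lemma B.3 and $\dot\ell=-\Gamma\ell+\mathcal L(\dot b+\Gamma b)$. Uniformly on $[0,T]$,
$$\|\ell\|_1\le\sqrt K\|b\|_2+o(k),\qquad\|\ell\|_2+\|\dot\ell\|_2=o(\sqrt k).\tag{10}$$

**Lemma B.4.** *For late members of the sequence, $T$ is admissible and*
$$\sup_{\tau\le T}D(v,w)\le C_T\,\varepsilon k+o(k),$$
*where $C_T$ depends only on $T$ and $\delta$.*

*Proof.* We bound the terms of (5), with $h=w-z$ and $V=D(v,w)$.

For $j\in S$ we have $v_j-|w_j|\le\chi_j(v_j-w_j)+\varepsilon$. By (3), (4) and (8),
$$\phi(v_j)-\phi(w_j)+(\psi(v_j)-\psi(w_j))(\dot v_j-\rho v_j)\le\frac{b_j}\lambda(v_j-w_j)+\varepsilon+(2+|f_j|)D(v_j,w_j).$$
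Here $v_j-w_j=-b_j-h_j$. The definition of $\lambda$ gives $\|b\|_2/\lambda\le\sqrt K$ and $\|b\|_2^2/\lambda\ge\sqrt K\|b\|_2-\varepsilon K$. So the coordinates in $S$ contribute at most
$$\sqrt K\|h\|_2-\sqrt K\|b\|_2+\varepsilon(k+K)+(2+\|f\|_\infty)V.$$

By Lemma A.1(2,4) and (10), the coordinates off $S$ contribute at most
$$\|\ell\|_1-\|h_{S^c}\|_1+2V+\|\ell\|_2^2+\sqrt{2V}\,\|\dot\ell-\rho\ell\|_2\le\sqrt K\|b\|_2-\|h_{S^c}\|_1+3V+o(k).$$

The terms in $\|b\|_2$ cancel, and the terms in $h$ have a nonpositive sum by (A). Hence
$$\dot V\le(7+\|f\|_\infty)V+\varepsilon(k+K)+o(k)+\Delta.$$

We must bound the growth rate independently of $\varepsilon$. Let $M=\max_jb_j\le e^T$. By (9), $\dot M\le M+1-M/\lambda$ almost everywhere. Since $\|f\|_\infty\le1+M/\lambda$ and $M(0)\le1$,
$$\int_0^T\|f\|_\infty\,d\tau\le1+T(2+e^T).$$
By (1), $V(0)\le D(\ell(0),0)=o(k)$. Grönwall's inequality proves the bound at admissible times. That bound implies $\|w\|_\infty=O(k)<t_0^{1/8}$, so admissibility lasts until $T$. $\square$

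### B.6 Proof of Theorem 4.5(a,b)

**Part (a).** We first claim that
$$\sup_{s>0}\frac1{ks^2}\sum_{j:\,\theta^*_j\le s}(\theta_j^*)^2\le\delta_\mu+o(1).\tag{11}$$
It suffices to consider sequences of values $s$ that converge in $[0,\infty]$. If the limit is $0$ or $\infty$, the expression tends to zero, because $\mu$ has no mass at $0$ and the magnitudes are bounded. For a limit in $(0,\infty)$, the claim follows from the portmanteau theorem.

Choose $\xi\in(0,\frac12]$ and $\Lambda\ge2$ with $(1+2\xi)^2\delta_\mu+\Lambda^{-2}<\delta$. Set
$$\Lambda_1=(1+\xi)\Lambda,\qquad \Lambda_2=(1+2\xi)\Lambda,\qquad\rho_0=\xi^2/(10\Lambda).$$
Define a continuous function $B$ as follows: $B(x)=x$ on $[0,\Lambda_1]$, $B$ is affine on $[\Lambda_1,\Lambda_2]$, and $B(x)=\Lambda_2/x$ for $x\ge\Lambda_2$. We show that
$$b_j\le B(z_j)\qquad\text{for all }j\in S\text{ and all }\tau.\tag{12}$$

Whenever (12) holds, (11) gives
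$$\|b\|_2^2\le\sum_{z_j\le\Lambda_2}z_j^2+k\le\big(\Lambda_2^2\delta_\mu+1+o(1)\big)k<\Lambda^2K,$$
so $\lambda<\Lambda$. By continuity, it suffices to show that (12) persists while $\lambda\le\Lambda$.

Inequality (12) is automatic when $z_j\le\Lambda_1$, and in particular at time zero. Consider a contact point $b_j=B(z_j)$ with $z_j\ge\Lambda_1$.

- If $z_j\le\Lambda_2$, then $1\le b_j\le z_j$, so $(1+z_j-b_j)b_j\ge z_j\ge\Lambda_1$.
- If $z_j\ge\Lambda_2$, then $b_j\le1$, so $(1+z_j-b_j)b_j\ge z_jb_j=\Lambda_2$.

In both cases (9) gives $\dot b_j\le2\rho\Lambda-\xi$. Both one-sided time derivatives of $B(z_j)$ are at least $-4\rho\Lambda/\xi$. This is strictly larger than $2\rho\Lambda-\xi$ when $\rho\le\rho_0$. Hence $b_j$ cannot cross $B(z_j)$, which proves (12).

Since $B(x)\le\Lambda_2^2\min(x,1/x)$, we obtain $\|b\|_2^2\le\Lambda_2^4N(e^{\rho\tau})$ for every $\varepsilon$. Furthermore,
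$$N(\alpha)\le\#\{j\in S:\theta_j^*\le\alpha^{-1/2}\}+k\alpha^{-1/2}.$$
We can therefore fix $T$ such that $\Lambda_2^4N(e^{\rho\tau})\le K/100$ for all $\tau\ge T$ and all late members. Then fix $\varepsilon$ so small that Lemma B.4 gives $D(v(T),w(T))\le K/100$. By Lemma A.1(2), at time $T$,
$$D(z,w)\le2D(v,w)+\|b\|_2^2+\|\ell\|_2^2\le0.03K+o(k)\le K/20.$$
Lemma B.2 now gives the Euclidean error bound.

For fixed $c\le1$, a coordinate counted by $\operatorname{Err}_c(\theta_t)$ has $|w_j-z_j|\ge c\alpha_t/2$, by Proposition B.1(1). It contributes at least $c^2\alpha_t/20$ to $D(z,w)\le K/18$. This gives the bound on $\operatorname{Err}_c$.

**Part (b).** Since $\delta<\delta_\mu$, there are continuity points $0<s_0<s$ of $\mu$ with $\int_{[s_0,s]}u^2d\mu>\delta s^2$. Let $J=\{j:s_0\le\theta_j^*\le s\}$. For some $\xi>0$ and all late members, $\|\theta_J^*\|_2\ge(1+\xi)s\sqrt K$. In particular, $|J|\ge K$.

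We claim that $v_j<\varepsilon$ on $J$ at all times, provided $\varepsilon$ is small. At the first time that $v_j=\varepsilon$ for some $j\in J$, we would have $\lambda\ge(1-\varepsilon/s_0)(1+\xi)se^{\rho\tau}$. Equation (8) would then give
$$\dot v_j\le\varepsilon-1+\frac{1+\varepsilon}{(1-\varepsilon/s_0)(1+\xi)}<0,$$
which is impossible.

Take $T=\log A$. By Lemmas B.4 and A.1(1), for small enough $\varepsilon$ and at each $\tau\le T$, at most $K/2$ indices in $J$ have $|w_j-v_j|\ge s_0/4$. For $2t_0\le t\le At_0$, the remaining indices satisfy
$$\theta_{t,j}\le\varepsilon+s_0/4+t^{-1/4}\le s_0/2.$$
This proves (b) with $c=\min(s_0/2,\delta/3)$. $\square$

### B.7 Proofs for Gaussian designs

**Condition (A) for $G$.** For $K\le d$, let $\mathcal C=\{h:\|h\|_2=1,\ \|h_{S^c}\|_1\le\sqrt K\}$ and $a=\sqrt{2\log(d/K)}$. Every $h\in\mathcal C$ satisfies
$$\langle g,h\rangle\le\|g_S\|_2+a\sqrt K+\big\|(|g_{S^c}|-a)_+\big\|_2.$$
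Since $\mathbb E(|g_j|-a)_+^2\le e^{-a^2/2}=K/d$, Theorem A.2 shows that $G$ satisfies (A), with probability at least $1-e^{-s^2/2}$, whenever
$$\sqrt{n-1}\ge\sqrt k+\sqrt K\big(1+\sqrt{2\log(d/K)}\big)+s.\tag{13}$$

**Standardization.** Suppose the columns are rescaled by factors whose ratios are at most $r$. This changes the coefficient $\sqrt K$ in (A) or (B) by at most a factor $r$. In both models, each squared column norm has the $\chi^2_n$ law. A union bound gives $r\le2$ with probability at least $1-1/d$ when $n\ge C\log d$. It gives $r\to1$ in probability when $n\gg\log d$, which holds in both cases of Proposition 5.1.

**Proof of Corollary 5.4.** Apply (13) with $K=40\kappa$ and $s=\sqrt{2\log d}$, noting that $\kappa\log(ed/\kappa)\ge\log d$. After standardization with $r\le2$, condition (A) holds with $K=10\kappa$. $\square$

**Proof of Proposition 5.1.** It suffices to treat the designs before standardization. We prove both conditions up to a fixed small relative error $\xi$, with many more than $k$ indices in (B). Letting $\xi\to0$ slowly then gives a common $K$ and $\omega\to0$.

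*Isotropic model.* Inequality (13) gives (A) with $K=(1-\xi)\delta k$.

Since $k=o(n)$, we have $\|G_S^\top\nu\|_2\le(1+o(1))\sqrt n$ for all unit vectors $\nu$. Put $a^2=2(1-\xi/2)\log(d/k)$. For late members, each half-space $\{x:\langle x,\nu\rangle>a\}$ has Gaussian measure at least $q=(k/d)^{1-\xi/3}$. Moreover,
$$(d-k)q\gg k\log^2(d/k)\gtrsim n\log(ed/n).$$
By Theorem A.3, simultaneously for all unit $\nu$, at least $(d-k)q/2\gg k$ indices $j\notin S$ have $\langle G_j,\nu\rangle>a$. For these indices,
$$\sqrt{(1+\xi)\delta k}\,|\langle G_j,\nu\rangle|>\|G_S^\top\nu\|_2,$$
because $(1+\xi)(1-\xi/2)>1$. This proves (B).

*Correlated model.* A vector $h$ lies in the kernel exactly when $Gh'=0$, where
$$h'_S=h_S+K_0^{-1/2}\sum_{j\notin S}h_ju_j,\qquad h'_{S^c}=(1-1/K_0)^{1/2}h_{S^c}.$$
Since $n\gg\log d$, inequality (13) gives $\|h'\|_2\le o(1)\|h'_{S^c}\|_1$ on $\ker G$. Hence $\|h\|_2\le(K_0^{-1/2}+o(1))\|h_{S^c}\|_1$, which is (A).

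Given $G_S$, the other columns are independent and identically distributed. For each $\nu\ne0$, the half-space
$$\{x:\langle x,\nu\rangle>(1-\xi)K_0^{-1/2}\|G_S^\top\nu\|_2\}$$
has probability at least $q$ under their law, where $q>0$ is half the probability that a fixed coordinate of $u_j$ is at least $1-\xi$. This $q$ depends only on $k$ and $\xi$, and $n\log(ed/n)=o(d)$. By Theorem A.3, every such half-space contains at least $(d-k)q/2$ columns. This proves (B).

*Smallest singular value.* In both cases $n=o(d)$, so $\sigma_{\min}(G)\ge\sqrt d/2$ with probability tending to one. In the correlated model, $G$ is the design multiplied on the right by a matrix of norm $O(\sqrt d)$. Thus $1/\sigma_{\min}(X)=O(1)$ in both models. $\square$
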